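# The Size of Complete Time Discretizations for Service Network Design with Holding Costs: Tight Bounds, Hardness, and Approximation on Fixed Networks

Claude

*Autonomous unpublished manuscript*

Continuous-time service network design is commonly modeled by allowing departures only at finitely many time points. Such a discretization is complete if it preserves the optimal cost. Shu, Xu and Baldacci proved that, for integer time data, the integer grid is complete even with holding costs. We determine how far this grid can be reduced when the terminal network is fixed and routes are elementary. For $K$ commodities and horizon $H$, the smallest complete discretization chosen from the time data has worst-case size $\Theta(\min\{H,K^{\beta+1}\})$, where $\beta$ is a cycle rank of the network. Without holding costs, $O(K)$ points suffice on every fixed acyclic network. Unless P = NP, no polynomial-time procedure improves on the order $K^{\beta+1}$, even if it reads all costs and demands. In contrast, for every fixed $\varepsilon>0$, an explicit set of $O(K)$ points loses at most a factor $1+\varepsilon$ for all costs, with no violation of time windows or capacities.

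*Key words:* service network design; holding costs; time discretization; lower bounds

## 1. Introduction

The continuous-time service network design problem with holding costs (CTSNDP-HC) asks how to route, schedule and consolidate shipments when both vehicles and waiting must be paid for (Shu et al. 2024).

The problem is defined on a simple directed network $\mathcal D=(\mathcal N,\mathcal A)$ with $m\ge1$ arcs. Arc $a$ has a positive integer travel time $\tau_a$. Any number of vehicles may be dispatched on it, each with positive integer capacity $u_a$ and fixed cost $f_a>0$.

There are $K$ commodities. Commodity $k$ has an origin $o^k$, a destination $d^k\ne o^k$, a positive integer demand $q^k$, and an integer time window $[e^k,l^k]\subseteq[0,H]$. Per unit of demand, it pays a flow cost $c^k_a>0$ on arc $a$ and a holding rate $h^k_i\ge0$ per time unit at terminal $i$. Each commodity follows one route, and the total cost is minimized. All instances are assumed feasible.

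### 1.1. Time points under holding costs

Without holding costs, all dispatches can leave as early as possible. Each departure time is then a release time plus the travel time of a directed walk (Boland et al. 2017). On a fixed acyclic network this gives $O(K)$ candidate times.

Shu et al. (2024, §3.3) show that holding costs invalidate this argument. Their example needs a time point obtained by *subtracting* a travel time. Their Proposition 1 recovers a finite model by using all integer times. This leaves open how many of those times are needed.

### 1.2. Exact versus approximate discretizations

A *discretization* $\mathcal T=(\mathcal T_a)_{a\in\mathcal A}$ gives each arc a finite set of permitted real departure times. Its *size* $\sum_a|\mathcal T_a|$ is the number of service arcs in the resulting time-indexed model. Travel times are not rounded.

We call $\mathcal T$ *$\varepsilon$-complete* for an instance if some feasible solution using only permitted departures costs at most $1+\varepsilon$ times the optimum. *Complete* means $0$-complete.

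The *time data* are the travel times, origins, destinations and time windows. Both discretizations in §1.1 depend only on these data. Let $\Phi_\varepsilon(K,H)$ be the least $s$ such that all time data with at most $K$ commodities and horizon at most $H$ admit a discretization of size at most $s$ that is $\varepsilon$-complete for every choice of the other data.

Throughout, the network is fixed, and implicit constants depend only on it. Routes are elementary, meaning that they repeat no terminal. This is automatic on acyclic networks, and it loses nothing if $c^k_a\ge h^k_i\tau_a$ for all $k,a,i$.

Shu et al. also allow non-elementary routes, and our lower bounds remain valid in that model. Upper bounds independent of $H$ are impossible there on cyclic networks, because a single commodity may circle for the whole horizon to avoid storage charges.

### 1.3. Contributions of this paper

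The answer depends on an integer $\beta$, defined in §3.2. For an acyclic network, delete all sources and sinks. Then $\beta$ is the largest number of independent undirected cycles in a remaining component.

- We prove that $\Phi_0(K,H)=\Theta(\min\{H,K^{\beta+1}\})$ (Theorems 1 and 2). The integer grid is therefore optimal up to a constant factor whenever $H\le K^{\beta+1}$. The lower bound uses unit demands and nonbinding capacities.
- We prove that, unless P = NP, polynomial-time procedures with access to the whole instance also need order $K^{\beta+1}$ points in the worst case (Theorem 3).
- We prove that $K\varepsilon^{-O(1)}$ points are $\varepsilon$-complete for all costs (Theorem 4). For large $K$ and $H$, $\Omega(K\varepsilon^{-\beta})$ points are necessary (Theorem 2).

For example, suppose that origins feed three outbound hubs, each linked to each of three inbound hubs that serve the destinations. Then $\beta=4$. Over long horizons, holding costs raise the worst-case size of a complete discretization from $\Theta(K)$ to $\Theta(K^5)$. Any fixed optimality tolerance returns it to $\Theta(K)$.

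We review related work in §2 and construct complete discretizations in §3. The lower bounds appear in §4, the approximation result in §5, and conclusions in §6. All proofs are in the e-companion at the end.

## 2. Related works

### 2.1. Discretization methods

Boland and Savelsbergh (2019) discuss the existence of complete time-indexed models, and Boland et al. (2019) measure the loss caused by coarse grids. The closest result to ours is Proposition 1 of Shu et al. (2024). For flows over time, Fleischer and Skutella (2007) obtain small time-expanded networks by stretching the horizon. Theorem 4 leaves all deadlines unchanged.

Dynamic discretization discovery (DDD) solves a sequence of relaxations on partial networks (Boland et al. 2017, Marshall et al. 2021, Van Dyk and Koenemann 2023). Wüllner and Helber (2026) prove that finding a smallest refinement that removes given conflicts is NP-hard, and Helber et al. (2026) solve that problem exactly.

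Our bounds concern time-indexed models in which every solution is feasible in continuous time. They do not bound DDD relaxations or formulations without time indices, such as that of Hewitt and Lehuédé (2023).

### 2.2. Proof techniques

Theorem 1 uses the spanning-tree description of extreme schedules, which is standard in project scheduling (Neumann et al. 2000).

Theorem 3 uses the familiar encoding of equations in the digits of a subset-sum instance. The idea of solving a hard problem by repeatedly excluding one short answer comes from membership comparability (Sivakumar 1999). We combine it with prefix pruning in the style of Ogiwara and Watanabe (1991) and with the hash functions of Carter and Wegman (1979).

Theorem 4 uses threshold rounding (see Bertsimas et al. 1999), layer shifting (Baker 1994) and ball growing (Awerbuch 1985).

## 3. Complete discretizations on a fixed network

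### 3.1. Solutions and their costs

A *leg* is the traversal of one arc by one commodity. A *dispatch* is a pair $(a,t)$ such that some leg on $a$ departs at time $t$. If its total load is $q(a,t)$, it costs $f_a\lceil q(a,t)/u_a\rceil$. Let $F(\mathcal W)$ be the sum of these fixed costs in solution $\mathcal W$.

Merging dispatches on an arc never increases $F$. Splitting a dispatch into $p$ parts adds at most $(p-1)f_a$. For fixed routes, the flow cost is constant and the holding cost is affine in the departure times.

### 3.2. The transfer graph

A *transfer* is a pair $(a,b)$ of arcs $a=(i,j)$ and $b=(j,i')$ with $i'\neq i$. The *transfer graph* $\Gamma$ has vertex set $\mathcal A$ and one edge for each transfer. Walks in $\Gamma$ may use edges in either direction.

The *displacement* $d(W)\in\mathbb Z^{\mathcal A}$ of a walk $W$ gains the unit vector $\mathbf 1_a$ whenever a transfer $(a,b)$ is used forward. It loses $\mathbf 1_a$ whenever that transfer is used backward.

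The displacements of the closed walks at a vertex form a lattice, which is the same throughout a component of $\Gamma$. We define $\beta$ as the largest rank of these lattices.

**Proposition 1.** *Suppose that $\mathcal D$ has no pair of opposite arcs. Consider the subnetwork induced by the terminals with both incoming and outgoing arcs. Then $\beta$ is the maximum of $(\text{arcs})-(\text{terminals})+1$ over its weakly connected components, or zero if it is empty.*

*Proof.* See §EC.1. □

### 3.3. A family of discretizations

Every route lies in one component of $\Gamma$, so components can be scheduled separately once routes are fixed. The following definitions, and the proofs of our upper bounds, refer to a single component.

Fix a root arc and a walk $R_a$ from the root to each arc $a$. Put $\pi_a=d(R_a)\cdot\tau$. The *shifted time* of a departure on $a$ at time $t$ is $t-\pi_a$. A commodity using a transfer $(a,b)$ at shifted times $t,t'$ waits for $t'-t-g_{ab}$ time units, where
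$$g_{ab}=\pi_a+\tau_a-\pi_b$$
is the *lag* of the transfer. Each lag equals $z_{ab}\cdot\tau$ for the lattice vector $z_{ab}=d(R_a)+\mathbf 1_a-d(R_b)$.

Fix a lattice basis $(\omega_i)$. Choose an integer $c\ge1$ that bounds the absolute basis coefficients of every sum of at most $m$ vectors $\pm z_{ab}$. For $X\subseteq\mathbb R$ and an integer $r\ge0$, define
$$X[r]=\Big\{x+\sum_i n_i\,\omega_i\cdot\tau:\ x\in X,\ n_i\in\mathbb Z,\ |n_i|\le cr\Big\},\qquad \nu(r)=(2cr+1)^\beta .$$
We use four immediate facts:

- $X[r][s]=X[r+s]$.
- $|X[r]|\le\nu(r)|X|$.
- $X[r]$ misses $Y$ if and only if $X$ misses $Y[r]$.
- A signed sum of at most $m$ lags belongs to $\{0\}[1]$.

Let $E$ consist of the numbers $e^k-\pi_a$ and $l^k-\tau_a-\pi_a$, over all $k$ and $a$. Define
$$\mathcal T^r_a=(E[r]+\pi_a)\cap[0,H].$$
The discretization $\mathcal T^r$ depends only on the time data, and its size is at most $m\min\{H+1,\,2mK\nu(r)\}$.

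**Lemma 1.** *Consider a nonempty bounded polyhedron defined by constraints $x_w-x_v\ge g$, with $g$ a lag, and by variable bounds in $E[\rho]$. Suppose that each component of the graph of two-variable constraints has at most $B$ variables. Then every affine function has a minimizer with all coordinates in $E[\rho+B]$.*

**Theorem 1.** *The discretization $\mathcal T^{mK}$ is complete for all costs, demands and capacities. Hence $\Phi_0(K,H)=O(\min\{H,K^{\beta+1}\})$.*

*Proof.* See §EC.2 for both statements. □

## 4. Lower bounds

With unit travel times, $\min\{K,H\}$ commodities with distinct zero-slack windows on one arc force that many departure times. This settles the case $\beta=0$, so the constructions below assume $\beta\ge1$. We write $[n]=\{1,\dots,n\}$ and use unshifted times in this section.

### 4.1. Choosing the travel times

**Lemma 2.** *There are closed walks $W_1,\dots,W_\beta$ at an arc $a^*$, with linearly independent displacements $z_1,\dots,z_\beta$, and a vector $\lambda\in\mathbb Z_{>0}^{\mathcal A}$ such that:*

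*(i) $z_i\cdot\lambda>0$ for all $i$;*

*(ii) if $W$ is a subwalk of a concatenation of the $W_i$ and $d(W)\cdot\lambda=0$, then $d(W)=0$.*

Let $L$ be the total number of steps in these walks. By (i), there are arcs $b_1,\dots,b_{\beta-1}$ such that $z\mapsto(z\cdot\lambda,z_{b_1},\dots,z_{b_{\beta-1}})$ is injective on the span of the $z_i$. For integers $\kappa,n\ge1$, put
$$w=\kappa(2Ln+1)^{\beta-1},\qquad M=(8m+1)w,\qquad \tau=M\lambda+\sigma,\tag{1}$$
where $\sigma_{b_i}=\kappa(2Ln+1)^{i-1}$ and all other entries of $\sigma$ are zero. In particular, $0\le\sigma_a\le w$.

For $j\in[\kappa]$ and $p\in[n]^\beta$, define
$$W(p)=W_1^{p_1}\cdots W_\beta^{p_\beta},\qquad \theta(j,p)=j+\sum_i p_i\,z_i\cdot\tau .$$

**Lemma 3.** *If $z$ is the displacement of a prefix of $W(p)$, then $|j+z\cdot\sigma|\le w$. The $\kappa n^\beta$ integers $\theta(j,p)$ are distinct.*

*Proof.* See §EC.3 for both lemmas. □

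Both constructions below use the following conventions.

- Every commodity has a designated route of one or two legs.
- The *departure window* $[x,y]$ means $e^k=x$ and $l^k=y+\tau_b$, where $b$ is the last designated arc.
- All fixed costs are 1, and each construction specifies a vehicle count $G$.
- Flow costs are chosen so that the designated routes cost 1 in total, while any other leg costs at least $G+2$.
- Holding rates are zero unless specified.
- A common translation, which we suppress, makes all times nonnegative.

### 4.2. Discretizations chosen without the holding rates

Number the arcs $1,\dots,m$ and put $w_a=4aw$. A *slot* is a pair $(a,v)$ with $a\in\mathcal A$, $v\in\mathbb Z$ and $|v|\le Ln\|\lambda\|_\infty$. We create three kinds of unit-demand commodities.

- **Guards.** Each slot $(a,v)$ has three commodities on arc $a$. Two are *pinned*, with the single permitted departure times $vM-w_a$ and $vM+w_a$. The third is *floating*, with departure window $[vM-w,vM+w]$.
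- **Links.** For each transfer $(a,b)$ and each pair of slots $(a,v)$, $(b,v+\lambda_a)$, there is a commodity with route $(a,b)$ and departure window $[vM-w_a,\,(v+\lambda_a)M+w_b]$.
- **Starters.** For each $j\in[\kappa]$, there is a commodity on $a^*$ with departure window $[j,w_{a^*}]$.

Capacities equal the number of commodities, and $G=O(n)$ is the number of guards. There are $\kappa+O(n)$ commodities, and the horizon is $O(\kappa n^\beta)$.

A link that waits for free can ride with pinned guards. A link that cannot afford to wait must synchronize two floating guards. The holding rates can therefore select any starter $j$ and any walk $W(p)$, and force a departure at $\theta(j,p)$.

**Theorem 2.** *For $0\le\varepsilon\le1$, with $1/0=\infty$,*
$$\Phi_\varepsilon(K,H)=\Omega\Big(\min\big\{H,\ K\min\{K,1/\varepsilon\}^{\beta}\big\}\Big).$$
*This holds with unit demands and nonbinding capacities, even if the discretization may depend on all data except the holding rates.*

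*Proof.* See §EC.4. □

### 4.3. Discretizations computed in polynomial time

Every instance has a complete discretization of size $O(K)$, namely the departures of an optimal solution. One might hope to approach this size by preprocessing with the costs. To rule this out, we make the choice of $\theta(j,p)$ depend on a hard computation.

A *selection system* is a system $\mathbf A\xi=\mathbf b$ in binary variables with the following properties.

- Its data are nonnegative integers, $\mathbf A$ has no zero column, and $\mathbf b\le\mathbf A\mathbf 1$.
- It has distinguished *inputs* $\xi_1,\dots,\xi_s$ and, disjoint from these, *selectors* $\xi_{(i,p)}$ for $i\in[\beta]$ and $p\in[n]$.
- Each distinguished variable has a *private equation* $\xi_v+\bar\xi_v=1$, where $\bar\xi_v$ is a new, undistinguished variable.
- In every solution and for each $i$, exactly one selector $\xi_{(i,p_i)}$ equals 1. The *selection* $(p_1,\dots,p_\beta)$ is determined by the inputs.

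Take $\kappa=n\ge2$ in (1), and define
$$Z(p)=\{\theta(p_1,(p_2,\dots,p_\beta,r)):r\in[n]\},\qquad p\in[n]^\beta .$$
By Lemma 3, these are $n^\beta$ disjoint sets of $n$ times each.

**Lemma 4.** *From a selection system with $O(n)$ variables, one can construct in polynomial time an instance with $n\le K=O(n)$ and $H=O(n^{\beta+1})$ that has the following property. If the system is solvable, let $p$ be the selection of a solution with lexicographically largest inputs. Then every optimal solution of the instance dispatches on $a^*$ at all times in $Z(p)$.*

*Proof.* See §EC.5. □

A complete discretization with fewer than $n^{\beta+1}$ points omits part of some $Z(p)$, so it excludes one selection. Repeated exclusions are enough to decide satisfiability.

**Theorem 3.** *Suppose that P ≠ NP and $\beta\ge1$. There is a constant $c_0>0$, depending only on the network, such that no polynomial-time algorithm returns a complete discretization of size at most $c_0K^{\beta+1}$ for all instances with sufficiently large $K$. This holds even for instances with $H=O(K^{\beta+1})$.*

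*Proof.* See §EC.6. □

## 5. Near-complete discretizations of linear size

The lower bounds rely on long chains of synchronized dispatches. A few extra vehicles can cut such chains, but this alone is insufficient: when the pieces are retimed, they can meet and form new long chains.

We therefore first bound the number of dispatch times between consecutive candidate points. We then split the solution into small clusters that can be retimed independently.

All times in this section are shifted, and $J\ge2$ is an integer. An *admissible retiming* keeps the routes, preserves feasibility and does not increase the total holding cost. It may change the consolidations.

### 5.1. Thinning crowded intervals

Put $C=2mJ\nu(J)$, $N=(\nu(2J)(C+1))^m$ and $R=2Jm$.

**Lemma 5.** *Every feasible solution has an admissible retiming that multiplies $F$ by at most $(1+2/J)^m$, after which each interval disjoint from $E[R]$ contains at most $N$ distinct dispatch times.*

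*Proof.* See §EC.7. □

### 5.2. Splitting into clusters

Choose a positive integer $Q$ such that $(1+1/J)^Q>B$, where $B=mN\nu(mQ)$.

**Lemma 6.** *Suppose that each interval disjoint from $E[R]$ contains at most $N$ distinct dispatch times of a feasible solution. Then an admissible retiming multiplies $F$ by at most $1+1/J$ and places all dispatch times in $E[R+2mQ+1+B]$.*

*Proof.* See §EC.8. □

### 5.3. The approximation guarantee

**Theorem 4.** *For $0<\varepsilon\le1$, there is an integer $r=O(\varepsilon^{-(2\beta+1)(m+1)})$, depending only on $\varepsilon$ and the network, such that every feasible solution has an admissible retiming into $\mathcal T^r$ that multiplies $F$ by at most $1+\varepsilon$. In particular,*
$$\Phi_\varepsilon(K,H)=O\big(K\,\varepsilon^{-\beta(2\beta+1)(m+1)}\big).$$

*Proof.* See §EC.9. □

## 6. Conclusions

On a fixed network with elementary routes, the integer grid of Shu et al. (2024) can be replaced by $O(\min\{H,K^{\beta+1}\})$ points. This order is optimal for discretizations chosen without the holding rates. Unless P = NP, the exponent $\beta+1$ is also optimal for arbitrary polynomial-time preprocessing. With any fixed positive tolerance, the exponent drops to one.

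These are worst-case results, and the constants in Theorem 4 are too large for direct computational use. We have not determined the exact dependence on the tolerance. For large $K$ and $H$, the best exponent of $1/\varepsilon$ lies between $\beta$ and $\beta(2\beta+1)(m+1)$.

---

# E-companion: Proofs of statements

## EC.1. Proof of Proposition 1

Call a terminal *transit* if it has both incoming and outgoing arcs. Split every other terminal into one leaf per incident arc.

Replacing each vertex of a closed walk in $\Gamma$ by its tail gives a closed undirected walk in the split network. The signed incidence vector of that walk is the displacement. Each displacement lattice therefore lies in the cycle space of one component of the transit subnetwork.

Conversely, two arcs $b,b'$ leaving a transit terminal are joined by the walk $b,a,b'$, where $a$ is any incoming arc. This walk has zero displacement. Using such moves, every undirected walk through transit terminals lifts to $\Gamma$ with its signed incidence vector as displacement. Closed walks lift to closed walks, so the lattice spans that cycle space. □

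## EC.2. Proofs of Lemma 1 and Theorem 1

For Lemma 1, take an optimal vertex and consider the graph of its tight two-variable constraints. Every component contains a variable with a tight bound, since otherwise the component could be translated slightly in both directions. Each variable therefore differs from a bound by a signed sum of fewer than $B$ lags.

For Theorem 1, fix the routes and consolidations of a feasible solution. Give each of its at most $mK$ dispatches a shifted-time variable. Feasibility is expressed by lag constraints and bounds in $E$. By Lemma 1, the holding cost has a minimizer in $E[mK]$.

Dispatches on the same arc that now coincide can be merged without increasing the cost. Thus every feasible solution can be replaced by one in $\mathcal T^{mK}$ of no greater cost. □

## EC.3. Proofs of Lemmas 2 and 3

**Lemma 2.** Choose $\beta$ closed walks at one arc with independent displacements. Choose a positive real vector $\lambda^*$ orthogonal to none of them, and reverse walks as needed so that every $z_i\cdot\lambda^*>0$. On a small open ball of positive vectors $\lambda$ around $\lambda^*$, we have $z_i\cdot\lambda\ge\delta$ and $\|\lambda\|_\infty\le\Delta$ for some $\delta,\Delta>0$.

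A subwalk $W$ of a concatenation consists of some number $p$ of whole walks and at most $2L$ further steps. Hence $d(W)\cdot\lambda\ge p\delta-2L\Delta$, which is positive for $p>2L\Delta/\delta$.

The remaining subwalks have finitely many displacements. Choose a rational $\lambda$ in the ball that is orthogonal to none of the nonzero ones, and scale it to be integral.

**Lemma 3.** A prefix has $\|z\|_\infty\le Ln$. Summing the geometric series gives $|z\cdot\sigma|\le(w-\kappa)/2$, and so $|j+z\cdot\sigma|\le w$.

For $z=\sum_ip_iz_i$, we have $\theta(j,p)=M\,z\cdot\lambda+(j+z\cdot\sigma)$. Since $M>2w$, this number determines both $z\cdot\lambda$ and $j+z\cdot\sigma$. Reduction modulo $\kappa$ then determines $j$. The entries $z_{b_i}$ are the digits of $z\cdot\sigma/\kappa$ in balanced base $2Ln+1$. By the choice of the $b_i$, these data determine $z$, and hence $p$. □

## EC.4. Proof of Theorem 2

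Use the construction of §4.2, and fix $j\in[\kappa]$ and $p\in[n]^\beta$. A prefix of $W(p)$ that ends at arc $a$ with displacement $z$ *visits* the slot $(a,z\cdot\lambda)$. Consecutively visited slots are joined by a link.

Call these links and starter $j$ *active*. Assign the holding rate $2(Ln+1)$ to each active link at its intermediate terminal, and to the active starter at its origin.

**A solution of cost $G+1$.** Dispatch the floating guard of each visited slot at $j+z\cdot\tau$. This time is well defined by Lemma 2(ii), and it lies in the guard's window by Lemma 3. Dispatch the other floating guards at their window centers.

Active commodities ride with floating guards and pay no holding cost. An inactive link rides with the early pinned guard of its first slot and the late pinned guard of its second. This is feasible because $w_a+w_b\ge\sigma_a$. Inactive starters leave at $w_{a^*}$. The total cost is $G+1$.

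**Solutions of cost below $G+2$.** Such a solution uses the designated routes. Guards on the same arc have disjoint windows, so it uses exactly $G$ vehicles and every dispatch carries a guard. Its holding cost is below 1, so each charged wait is shorter than $1/(2(Ln+1))$.

Let an active link depart at $vM+x$ and $(v+\lambda_a)M+y$. Its intermediate wait is $y-x-\sigma_a$. Therefore
$$-w_a\le x\le y\le w_b,\qquad y-x<2w .$$
As $M>8mw$, the link rides with guards of its own two slots. Thus $x\in\{\pm w_a\}\cup[-w,w]$ and $y\in\{\pm w_b\}\cup[-w,w]$. If either guard were pinned, then $|y-x|\ge3w$, because $a\ne b$. Both guards are therefore floating.

The active starter leaves in $[j,j+1)$, so it rides with the floating guard of $(a^*,0)$. Now sum the waits at the start and along the at most $Ln$ steps of $W(p)$. The last floating guard leaves on $a^*$ at distance less than $1/2$ from $\theta(j,p)$.

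It follows that, if $\varepsilon(G+1)<1$, a discretization that is $\varepsilon$-complete for all holding rates contains at least $\kappa n^\beta$ points.

**Choosing the parameters.** There are constants $c_1,c_2\ge1$ and $c_3>0$ such that the instance has at most $c_1n+\kappa$ commodities, has horizon at most $c_2\kappa n^\beta$, and satisfies $\varepsilon(G+1)<1$ whenever $\varepsilon n\le c_3$. Put
$$n=\big\lfloor\min\{K/(2c_1),\ c_3/\varepsilon,\ (H/c_2)^{1/\beta}\}\big\rfloor .$$
If $n=0$, one of $K$, $1/\varepsilon$ and $H$ is bounded by a constant. The bound $\min\{K,H\}$ from the start of §4 then suffices.

Otherwise, put $\kappa=\lfloor\min\{K/2,\ H/(c_2n^\beta)\}\rfloor\ge1$. The instance respects the limits $K$ and $H$, and
$$\kappa n^\beta\ge\tfrac12\min\{Kn^\beta/2,\ H/c_2\}=\Omega\big(\min\{H,\ K\min\{K,1/\varepsilon\}^\beta\}\big).\qquad\square$$

## EC.5. Proof of Lemma 4

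**Groups.** Put $T=n+Ln\|\tau\|_\infty+1=O(n^{\beta+1})$. We define *groups*, which represent planned vehicle loads. Each has an arc and a departure window.

- The *early* and *late* groups lie on $a^*$ and must depart at $-T$ and $T$, respectively.
- For $p\in[n]$, the group called *stop $(0,p)$* lies on $a^*$ and must depart at time $p$.
- For $i\in[\beta]$, each position of the walk $W_i^n$, except its initial position, gives a group on the corresponding arc with window $[-T+1,T-1]$. The group ending the $p$-th copy of $W_i$ is *stop $(i,p)$*.

Let $G$ be the number of groups.

**Commodities.** Each step of $W_i^n$ gives a two-leg *link* on the corresponding transfer, with departure window $[-T+1,T-1]$. Its legs are *assigned* to the groups at the two ends of the step. The exception is the first link $k_i$ of $W_i^n$. Its leg at the initial position, which lies on $a^*$, is unassigned and is called *free*.

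We first describe demands as vectors, with one coordinate per link and one per equation. Let $\mathbf A_v$ denote a column of $\mathbf A$.

- Link $k$ has vector $\mathbf 1_k$.
- Each variable $v$ gives a *variable commodity* on $a^*$ with departure window $[-T,T]$. Its vector is $y_v=\mathbf A_v+\mathbf 1_{k_i}$ if $v$ is a selector $(i,p)$, and $y_v=\mathbf A_v$ otherwise.
- Each selector $v$ also gives a *shadow* on $a^*$, with departure window $[-T+1,T]$ and vector $\mathbf A_v$.

Each group has a nonnegative *target* vector.

- The early target is $\mathbf b+\sum_i\mathbf 1_{k_i}$.
- The late target is $\mathbf A\mathbf 1-\mathbf b$.
- Any other target is the sum of the vectors of the links assigned to the group. For stop $(i-1,p)$ with $i\in[\beta]$, we add $y_{(i,p)}$.

On every arc, the sum of the targets equals the sum of the vectors of the commodities using that arc.

Read the vectors as integers in a base larger than every coordinate of the sum of all commodity vectors. Let every capacity $u$ be this base raised to the number of coordinates. For each group, add a single-leg *filler* with the group's arc and window, and with demand $u$ minus its target.

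Links have a positive holding rate at their intermediate terminals. For input $v\in[s]$, choose the origin rate of its variable commodity so that waiting from $-T$ to $T$ costs $2^{-v}$. The instance is feasible, has the stated size, and can be constructed in polynomial time.

**Balance.** On designated routes, the total demand on an arc is $u$ times its number of groups. At least $G$ vehicles are therefore needed, and exactly $G$ are used only if every dispatch load is a multiple of $u$.

The relevant sums of vectors and of targets have no carries and are below $u$. Hence, in a solution with $G$ vehicles, every dispatch is *balanced*: the vectors of its non-fillers sum to the targets of its fillers.

**From the system to a schedule.** Let $\xi$ be a solution with selection $p$. Put each filler and each assigned leg in its group, and proceed as follows.

- Put the variable commodities with $\xi_v=1$ in the early group.
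- Put each remaining selector commodity $(i,p')$ in stop $(i-1,p')$.
- Put the free leg of $k_i$ and the shadow of $(i,p_i)$ in stop $(i-1,p_i)$.
- Put all remaining variable commodities and shadows in the late group.

Every group now has load $u$. Schedule the walks $W_i^n$ in order, starting each at the time of stop $(i-1,p_i)$, with no intermediate waiting. All their times lie in $[-T+1,T-1]$. The cost is
$$G+1+\sum_{v\in[s]}2^{-v}(1-\xi_v)<G+2.\tag{EC.1}$$

**From an optimal schedule to the system.** Suppose that the system is solvable. By (EC.1), an optimal schedule uses designated routes and $G$ vehicles, so its dispatches are balanced.

The dispatch on $a^*$ at $-T$ contains only the early filler and variable commodities. Their indicator vector $\xi$ therefore solves $\mathbf A\xi=\mathbf b$.

The coordinate of an input's private equation is positive only in the early and late targets. An input commodity that does not leave at $-T$ must therefore leave at $T$. Comparison with (EC.1) shows that $\xi$ has lexicographically largest inputs and that no link waits at its intermediate terminal. Let $p$ be the selection of $\xi$.

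On the arc of an assigned leg of link $k$, only the assigned group has a positive target in coordinate $k$. Each assigned leg therefore rides with that group's filler. Consequently, the fillers of successive stops $(i,1),\dots,(i,n)$ depart $z_i\cdot\tau$ apart for $i\ge1$. This difference is nonzero by Lemma 3. The stops $(0,\cdot)$ also have distinct times.

Consider the dispatch containing the filler of stop $(i-1,p_i)$. Its target sum is positive in coordinate $k_i$. It must therefore carry either the free leg of $k_i$ or the variable commodity of some selector $(i,p')$.

The variable commodity $(i,p_i)$ left at $-T$. For $p'\ne p_i$, the private coordinate of $(i,p')$ is positive only in the targets of stop $(i-1,p')$ and of the early and late groups. Their fillers all depart at other times. The dispatch therefore carries the free leg of $k_i$.

By induction on $i$, stop $(\beta,r)$ departs at $\theta(p_1,(p_2,\dots,p_\beta,r))$ for every $r\in[n]$. □

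## EC.6. Proof of Theorem 3

Suppose that such an algorithm exists, with $c_0$ as specified below. We decide the satisfiability of a formula $\varphi$ in $s$ variables. If $\varphi$ is satisfiable, let $x^*$ be its lexicographically largest satisfying assignment.

Let $n$ be a sufficiently large power of two. Put $S=n^\beta$, and identify $[n]^\beta$ with $\{0,\dots,S-1\}$ through base-$n$ digits.

**Excluding one value.** Suppose that $\varphi$ and a map $\psi:\{0,1\}^s\to[n]^\beta$ have NAND circuits with at most $n$ gates. Append $\beta$ decoders, each with $O(n)$ gates, whose outputs are the selectors describing $\psi(x)$.

Encode each gate $z=\neg(x\wedge y)$ by $x+y+2z+z'=3$, with a new binary variable $z'$. Require the output of $\varphi$ to equal 1, and add the private equations. This is a selection system with $O(n)$ variables.

Lemma 4 gives an instance with $n\le K\le c_4n$, where $c_4$ depends only on the network. Put $c_0=1/(2c_4^{\beta+1})$. The algorithm returns fewer than $n^{\beta+1}$ points, so we can find $p$ with $Z(p)\not\subseteq\mathcal T_{a^*}$. If $\varphi$ is satisfiable, completeness implies $\psi(x^*)\ne p$.

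**Deleting one prefix.** Let $Y$ be a set of binary prefixes of equal length, read as integers, with $2S^2<|Y|\le4S^2$. The product of their pairwise differences has fewer than $16S^4s$ prime divisors. We can therefore find a prime $q_0>S$, bounded by a polynomial in $S$ and $s$, modulo which the members of $Y$ are distinct.

For uniform $\alpha,\alpha'\in\mathbb Z_{q_0}$, the values
$$\big((\alpha y+\alpha')\bmod q_0\big)\bmod S,\qquad y\in Y,$$
are pairwise independent. Each takes any given value with probability at least $1/(2S)$. By Chebyshev's inequality, a given value is missed with probability at most $2S/|Y|<1/S$. Hence some pair $(\alpha,\alpha')$ maps $Y$ onto all $S$ values, and enumeration finds such a pair.

Let $\psi$ apply this map to the prefix of its argument. The exclusion step returns a value $p$, and we delete the members of $Y$ mapped to $p$. At least one member is deleted, and the prefix of $x^*$ is not.

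The circuit sizes are polynomial in $|\varphi|$ and $\log n$. A value of $n$ polynomial in $|\varphi|$ therefore meets the bound of $n$ gates.

**Deciding satisfiability.** Start with the empty prefix. In each of $s$ rounds, extend every prefix in both ways, and delete prefixes until at most $2S^2$ remain. Then test the surviving assignments. If $\varphi$ is satisfiable, $x^*$ survives. The procedure takes polynomial time, so P = NP. □

## EC.7. Proof of Lemma 5

Number the arcs of the component so that $f_1\ge f_2\ge\cdots$. We perform one stage per arc. At stage $i$, let $X$ consist of $E$ and the dispatch times on arcs numbered below $i$. Let $F$ be the current fixed cost.

We construct an admissible retiming with three properties:

(a) No leg on an arc numbered below $i$ moves.

(b) The fixed cost increases by at most $2F/J$.

(c) Every interval disjoint from $X[2J]$ contains at most $C$ dispatch times of arc $i$.

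**Choosing a region to clear.** All dispatch times lie between $\min E[1]$ and $\max E[1]$. Call a bounded component of $\mathbb R\setminus X[J]$ *crowded* if it contains more than $C$ dispatch times of arc $i$.

Let $U$ be the union of the crowded components, and let $\chi$ be their number. Then $\chi Cf_i\le F$, and $U[J]$ misses $X$.

The sets $U[j+1]\setminus U[j]$, for $0\le j<J$, are disjoint. Choose $j$ so that the sum of $f_a$ over the dispatches $(a,t)$ with $t\in U[j+1]\setminus U[j]$ is at most $F/J$.

**Retiming one commodity.** Let its leg times be $t_1,\dots,t_\eta$. Let $t_0\in E$ be the release bound on the first leg, and let $t_{\eta+1}\in E$ be the deadline bound on the last.

Let $\gamma_\ell$ be the sum of the lags before leg $\ell$, with $\gamma_0=0$ and $\gamma_{\eta+1}=\gamma_\eta$. Put $s_\ell=t_\ell-\gamma_\ell$. Feasibility is equivalent to
$$s_0\le s_1\le\dots\le s_{\eta+1},$$
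and the successive differences are the waiting times.

The set $V=\bigcup_{\ell=1}^{\eta}(U[j]-\gamma_\ell)$ is a finite union of bounded open intervals. If $s_\ell\in V$, then $t_\ell\in U[j+1]$, because every difference $\gamma_\ell-\gamma_{\ell'}$ lies in $\{0\}[1]$. It follows that $V$ contains neither $s_0$, nor $s_{\eta+1}$, nor the value $s_\ell$ of a leg on an arc numbered below $i$.

Draw $\zeta$ uniformly from $(0,1)$. On each component $(x,y)$ of $V$, map the points below $x+\zeta(y-x)$ to $x$ and the other points to $y$. Fix all points outside $V$. This map is nondecreasing, and the expected image of every point is the point itself.

Applying the map to the $s_\ell$ therefore preserves feasibility and expected holding cost. Choose a value of $\zeta$ that does not increase the holding cost. Do this separately for every commodity.

Property (a) holds, and no leg now departs in $U[j]$. Every moved leg left a time in $U[j+1]$ and went to a time in $(\partial U)[J]$, where $\partial U$ is the set of endpoints of the crowded components. The set $(\partial U)[J]$ lies in $X[2J]$ and has at most $2\chi\nu(J)$ points.

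An interval disjoint from $X[2J]$ thus contains only unmoved legs, and it lies in one component of $\mathbb R\setminus X[J]$. A crowded component is now empty. Any other component originally contained at most $C$ times of arc $i$. This proves (c).

**The cost of the stage.** Write the cost of a dispatch as $f_aq(a,t)/u_a$ plus a rounding term in $[0,f_a)$. The sum of the first terms depends only on the routes. A rounding term can increase only if the dispatch gains a leg, or loses a leg and survives.

At most $2m\chi\nu(J)$ dispatches gain a leg, and each has $f_a\le f_i$. They add at most $2m\chi\nu(J)f_i\le F/J$.

A surviving dispatch that lost a leg has its time in $U[j+1]\setminus U[j]$. These dispatches also add at most $F/J$. This proves (b).

**Combining the stages.** Let $X_i$ consist of $E$ and the final dispatch times on arcs $1,\dots,i$. By (a), these times do not change after stage $i$. Let $N_i$ be the largest number of points of $X_i$ in an interval disjoint from $E[2Ji]$. Then $N_0=0$.

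Let $I$ be an interval disjoint from $E[2Ji]$. Each translate $I-y$, with $y\in\{0\}[2J]$, misses $E[2J(i-1)]$. Hence $I$ contains at most $p=\nu(2J)N_{i-1}$ points of $X_{i-1}[2J]$.

These points divide $I$ into at most $p+1$ intervals to which (c) applies. Therefore
$$N_i+1\le(p+1)(C+1)\le\nu(2J)(C+1)(N_{i-1}+1).$$
There are at most $m$ stages, which proves the lemma. □

## EC.8. Proof of Lemma 6

Put $D=mQ$ and $\rho=R+2D$. Consecutive legs with times $t,t'$ and lag $g$ have the *waiting interval* $[t+g,t']$. Call them *close* if this interval misses $E[\rho]$.

Form a graph on the dispatches, joining two of them whenever they carry close consecutive legs of some commodity. All distances below refer to this graph.

**Balls of radius $D$ have at most $B$ vertices.** This is clear for an isolated center. Otherwise, consider a path from the center with times $t_0,\dots,t_d$, where $1\le d\le D$. Let $y_j\in\{0\}[D]$ be the sum of the lags on its first $j$ edges, with a minus sign for edges traversed against the commodity's direction.

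The closed interval between $t_j-y_j$ and $t_{j+1}-y_{j+1}$ is a close waiting interval translated by $-y_j$ or $-y_{j+1}$. It therefore misses $E[\rho-D]$. Thus all the numbers $t_j-y_j$ lie in the component $I$ of $\mathbb R\setminus E[\rho-D]$ that contains $t_0$.

The times in the ball consequently lie in at most $\nu(D)$ intervals $I+y$, with $y\in\{0\}[D]$. Each such interval misses $E[R]$, so it contains at most $mN$ dispatches. The claimed bound follows.

**Forming clusters.** A *run* is a maximal sequence of legs of one commodity in which consecutive legs are close. Any two dispatches of a run are at distance less than $m$. Initially all runs are unassigned. A dispatch is *live* if it carries a leg of an unassigned run.

Choose a live dispatch whose arc has the largest fixed cost. Let $\mu_j$ be the sum of $f_a$ over the live dispatches within distance $jm$ of it. Since $\mu_Q\le B\mu_0<(1+1/J)^Q\mu_0$, some $j<Q$ satisfies
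$$\mu_{j+1}\le(1+1/J)\mu_j .$$

Form a cluster from all unassigned runs that use a dispatch within distance $jm$. These runs use only live dispatches within distance $(j+1)m\le D$, and hence at most $B$ dispatches. The dispatches within distance $jm$ cease to be live. Repeat until all runs are assigned.

Split each dispatch according to the clusters of its legs. Its number of extra parts is at most the number of rounds in which it was live at a distance in $(jm,(j+1)m]$. Summing over rounds, the extra fixed cost is at most
$$\sum(\mu_{j+1}-\mu_j)\le\frac1J\sum\mu_j\le\frac FJ .$$
The last inequality holds because each dispatch contributes to the chosen $\mu_j$ in at most one round.

**Retiming the clusters.** Give each part a time variable. Keep the release bounds, the deadline bounds, and the lag constraints between close legs.

For every other pair of consecutive legs, with variables $x,x'$, choose $y\in E[\rho]$ in its waiting interval. Replace the constraint $x'-x\ge g$ by the stronger pair $x\le y-g$ and $x'\ge y$.

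The current times satisfy this system. Every solution of the system is a feasible schedule, so the polyhedron is bounded. All bounds lie in $E[\rho+1]$, and every two-variable constraint stays within a cluster.

By Lemma 1, the holding cost has a minimizer in $E[\rho+1+B]$. Merging parts that coincide on an arc cannot increase the fixed cost. □

## EC.9. Proof of Theorem 4

Take $J=\lceil6m/\varepsilon\rceil$, and apply Lemmas 5 and 6 in each component of $\Gamma$. The fixed cost is multiplied by at most
$$(1+2/J)^m(1+1/J)\le\exp\big((2m+1)/J\big)\le\exp(\varepsilon/2)\le1+\varepsilon .$$
The flow cost is unchanged, and the holding cost does not increase.

We have $N=O(J^{(2\beta+1)m})$. Since $(1+1/J)^Q\ge2^{Q/J}$, we can take $Q=O(J\log J)$. Then $B=O(J^{(2\beta+1)m}(J\log J)^\beta)$, and
$$r=R+2mQ+1+B=O\big(J^{(2\beta+1)(m+1)}\big).$$
The resulting solution uses only departures in $\mathcal T^r$, whose size is $O(Kr^\beta)$. □
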